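# Solving the Adaptive Compression Problem: When Gradient-Norm Feedback Pays

Claude

*Autonomous unpublished manuscript*

***Abstract*—The AC-SGD method of Yan et al. divides a communication budget $C$ among $T$ iterations by minimizing an error bound in which the gradient norms are treated as given. Those norms depend on the earlier allocations. We determine the asymptotic optimum of the resulting closed-loop problem for quadratic objectives. Let $z$ be a fixed multiple of $T^2/C$, and let $m$ be the multiplicity of the smallest Hessian eigenvalue. If the budget must hold on every run, compression inflates the final loss by about $e^{mz}$, and uniform allocation is asymptotically optimal. If the budget must hold in expectation, the optimal inflation is $1+z$ for $m=1$, $e^{2\sqrt{3z}}$ for $m=2$, and $e^{(m-2)z}$ for $m\ge3$, with sharp leading constants. In the generic case $m=1$, the AC-SGD rule plus a constant attains the optimum and keeps the uncompressed linear rate with bounded expected communication per round. We also prove a converse for every spectrum: at a given linear rate, adaptivity saves at most the cost of a constant number of eigendirections.**

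***Index Terms*—Distributed Learning, Gradient Compression, Communication Budget, Stochastic Control**

## I. Introduction

A distributed learning system with a limited communication budget must decide how much of it to spend at each iteration. Yan et al. [1] call this the *Adaptive Compression Problem* (ACP). They relax it to the minimization of an upper bound and obtain the AC-SGD rule
$$c_t\propto\alpha^{(T-1-t)/2}\|g_t\|,$$
where $c_t$ is the message length, $g_t$ is the gradient and $\alpha$ is a contraction factor. Their comparison with uniform allocation is between two upper bounds, which differ by a factor of at most $T$.

The relaxation omits a feedback loop. Compression noise is proportional to the current gradient and changes all later gradients, so an allocation affects the price of every later allocation. We ask: **what is the optimum of the unrelaxed ACP, and does the AC-SGD rule attain it?**

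We answer this for quadratic objectives, the class on which [1] examines the tightness of its bounds. Our contributions are as follows.

- For a simple smallest eigenvalue and an expected budget, AC-SGD with a constant floor is asymptotically optimal, including the leading constant (Theorem 1).
- When $T\ll C\ll T^2$, this rule is exponentially better than uniform allocation. In the Gaussian model of [1], it is also exponentially better than every policy that meets the budget on each run (Theorem 2).
- For a repeated smallest eigenvalue, we determine the sharp exponent of the optimal error. It has different forms for multiplicity two and for multiplicity at least three (Theorem 3).
- For every spectrum, prescribed schedules cannot improve on the linear rate of uniform allocation, and we bound what any adaptive policy can save (Theorem 4).

## II. Related Work

**Adaptive Compression.** The rules in [1]–[3] minimize convergence bounds, and the rule in [4] maximizes a one-step descent guarantee per bit. Precision allocation for stochastic rounding is studied in [5]. Growing and gradient-dependent batch sizes [6], [7] are the analogous devices for sampling noise. To our knowledge, none of these works determines the optimal final error over all feedback policies.

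**Fundamental Limits.** Acharya et al. [8] study whether adaptive processing of gradients improves minimax rates. Our bounds instead hold instance by instance. Lin et al. [9] preserve the contraction factor of gradient descent at a finite bit rate by adding memory and error compensation. We keep the unbiased iteration of [1] and optimize only the allocation.

**Multiplicative Noise.** Several ideas used below are classical. Multiplicative noise can shrink typical trajectories while enlarging their second moment [10], [11]. The constant-rate formula in Theorem 4(i) is a mean-square small-gain calculation [12], and part (ii) uses a convexity argument in the spirit of [13]. Expected cost constraints are also known to permit large gains in feedback coding [14]. The special role of dimension two comes from the harmonicity of the planar logarithm.

Table I summarizes our results.

**TABLE I. Final loss relative to uncompressed descent (Gaussian model, $T\log T\ll C\ll T^2$, leading order)**

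| Policy class | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Uniform, or best prescribed schedule | $e^{z}$ | $e^{2z}$ | $e^{mz}$ |
| Best adaptive policy, hard budget | $e^{z}$ | $e^{2z}$ | $e^{mz}$ |
| Best adaptive policy, expected budget | $1+z$ | $e^{2\sqrt{3z}}$ | $e^{(m-2)z}$ |

## III. System Framework and Problem Formulation

### A. The Compressed Iteration

Let $F(x)=\frac12x^{\mathrm T}Hx$ on $\mathbb R^d$, where $H$ has eigenvalues
$$0<\mu=\lambda_1=\dots=\lambda_m<\lambda_{m+1}\le\dots\le\lambda_d=L .$$
Fix $0<\eta<1/L$, and put $a=1-\eta\mu$ and $\alpha=a^2$. The server performs
$$x_{t+1}=x_t-\eta(g_t+\epsilon_t),\qquad g_t=\nabla F(x_t),\tag{1}$$
where $\epsilon_t$ is the error left after spending $c_t$ units of communication. We assume that $x_0$ has a nonzero projection on the eigenspace of $\mu$, and we scale this projection to have norm one.

**Assumption 1 (Gaussian Model).** *For $c_t>0$, we have $\epsilon_t=\|g_t\|\xi_t/\sqrt{c_t}$, where $\xi_t\sim\mathcal N(0,I)$ is independent of the past.*

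This is the model of [1, Eqs. (37), (40)] with isotropic covariance and no additive sampling noise. One unit of $c_t$ corresponds to $\frac32\log_2d$ bits, summed over the clients. For $m=1$ we can treat more general errors.

**Assumption 2 (General Unbiased Model).** *We have $m=1$, with unit eigenvector $v$. Conditionally on the past and on $c_t$,*
$$\mathbb E\epsilon_t=0,\qquad \mathbb E\langle v,\epsilon_t\rangle^2=\frac{\psi(g_t)^2}{c_t},\qquad \mathbb E\|\epsilon_t\|^4\le \frac{K\|g_t\|^4}{c_t^2},$$
*where $\psi$ is a seminorm with $\psi(v)>0$. The values $c_t$ may be restricted to positive integers.*

For example, the server may average $c_t$ independent Rand-$k$ packets with $k<d$. Then
$$\psi(g)^2=\frac{d-k}{k(d-1)}\Big(d\sum_jv_j^2g_j^2-\langle v,g\rangle^2\Big),$$
and $\psi(v)>0$ unless all $|v_j|$ are equal. Under Assumption 1 we set $\psi=\|\cdot\|$.

Throughout, $K$ denotes a positive constant that may change between occurrences. It may depend on the objective, $\eta$, $x_0$ and the noise model, but not on $T$, $C$ or the policy. Logarithms are natural.

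### B. Budget Constraints

A *policy* chooses $c_t$ from the history up to $x_t$. It may be randomized and may know $H$. Let $x_T^{\rm GD}=(I-\eta H)^Tx_0$ be the uncompressed iterate after $T$ steps. The unrelaxed problem is
$$\text{(ACP):}\qquad \inf\ J,\qquad J=\frac{\mathbb EF(x_T)}{F(x_T^{\rm GD})}.\tag{2}$$
Since $c_t$ may be random, we distinguish three optimal values:

- $J_{\rm pre}$, over deterministic schedules with $\sum_{t<T}c_t\le C$;
- $J_{\rm hard}$, over policies with $\sum_{t<T}c_t\le C$ almost surely;
- $J_{\rm avg}$, over policies with $\mathbb E\sum_{t<T}c_t\le C$.

Clearly $J_{\rm avg}\le J_{\rm hard}\le J_{\rm pre}$. With $v$ a unit eigenvector for $\mu$, define
$$\beta=\Big(\frac{\eta\mu\,\psi(v)}{a}\Big)^2,\qquad z=\frac{\beta T^2}{C}.\tag{3}$$

## IV. AC-SGD with a Floor

### A. Slow and Fast Coordinates

Write $y_t=a^{-t}x_t=(u_t,w_t)$ in an eigenbasis, where $u_t\in\mathbb R^m$ belongs to the eigenvalue $\mu$. Then
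$$y_{t+1}=(u_t,Qw_t)+\zeta_t,\qquad \|Q\|\le q,\tag{4}$$
for a diagonal matrix $Q$, a fixed $q\in(0,1)$, and a centered noise $\zeta_t$. In particular, $u_t$ is a martingale.

Define the seminorm $N(y)=\eta\psi(Hy)/a$. Each slow coordinate of $\zeta_t$ has conditional variance $N(y_t)^2/c_t$, and
$$\big|N(y)-\sqrt\beta\|u\|\big|\le K\|w\|.\tag{5}$$
Under Assumption 1, $\zeta_t$ is isotropic Gaussian and $N(y)\ge\sqrt\beta\|u\|$.

We measure the state by the norm
$$M(y)=\max\{\|u\|,\,D\|w\|\},$$
where $D$ is a large constant. Write $M_t=M(y_t)$, and let $\mathbb E_t$ denote expectation given the past and $c_t$.

**Lemma 1 (Low Moments of One Step).** *Under Assumption 2, for large fixed $D$ and all sufficiently large $c_t$,*
$$\mathbb E_tM_{t+1}\le\Big(1+\frac K{c_t^2}\Big)M_t,\qquad \mathbb E_t\sqrt{M_{t+1}}\le\Big(1-\frac1{Kc_t}\Big)\sqrt{M_t}.\tag{6}$$

The proof is in Appendix A. Compression barely changes the first moment of the state, and it decreases the moment of order one half.

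### B. Compression Level Allocation

For a sufficiently large integer $c_0$ and a parameter $r\ge1$, we use
$$\boxed{c_t=c_0+\big\lceil r\,\alpha^{-t/2}\|g_t\|\big\rceil}\tag{7}$$
This is the rule of [1], with the exact contraction factor $\alpha$ and a floor $c_0$ that does not depend on $T$ or $C$.

**Theorem 1 (Optimality for a Simple Smallest Eigenvalue).** *Under Assumption 2, for all $T\ge1$ and $C\ge KT$,*
$$\big|J_{\rm avg}-(1+z)\big|\le Kz\Big(\sqrt{T/C}+1/T\Big).\tag{8}$$
*Rule (7) attains the upper bound for some $r$ of order $C/T$. Moreover, for each fixed $r\ge1$,*
$$\sup_t\mathbb Ec_t<\infty,\qquad \mathbb EF(x_t)\le K(1+t/r)\,\alpha^t.\tag{9}$$

The proof is in Appendix B.

**Remark 1.** *Under uniform allocation, the variance added to $u_t$ is roughly proportional to $u_t^2$, so the errors compound. Under (7) it is at most about a constant times $|u_t|$. The floor keeps $\mathbb E|u_t|$ almost constant, so the errors only add up.*

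## V. Performance Analysis

We first compare (8) with policies that can never exceed the budget.

**Theorem 2 (Uniform Allocation and Hard Budgets).** *Let $T\to\infty$ and $C/T\to\infty$. Under either assumption, the allocation $c_t=\lfloor C/T\rfloor$ gives*
$$\log J=(1+o(1))\,mz+o(1).\tag{10}$$
*Under Assumption 1, the same formula holds for $J_{\rm pre}$ and $J_{\rm hard}$.*

The proof is in Appendix C. For $m=1$, passing to an expected budget thus replaces $e^z$ by $1+z$. The gain requires moving communication between runs. Moving it between the iterations of one run does not help to leading order.

The remaining converses use the following inequality.

**Lemma 2 (Logarithmic Growth).** *Let $\xi$ be standard Gaussian, and let $G$ be a matrix with $\kappa=\|G\|_F^2-2\|G\|_{\rm op}^2\ge0$. For every vector $y$,*
$$\mathbb E\log\|y+G\xi\|^2\ge\log(\|y\|^2+\kappa).\tag{11}$$

**Theorem 3 (Repeated Smallest Eigenvalue).** *Under Assumption 1, let $z\to\infty$ and $C/(T\log T)\to\infty$. Then*
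$$\log J_{\rm avg}=(1+o(1))\begin{cases}2\sqrt{3z},&m=2,\\ (m-2)z,&m\ge3.\end{cases}\tag{12}$$

The proofs are in Appendices D and E. The policies attaining (12) spend more as $\log M_t$ approaches a barrier.

We say that an average rate $\bar c$ *achieves* $\rho$ within a policy class if, with budgets $C=\bar cT$,
$$\liminf_{T\to\infty}\big(\inf\mathbb EF(x_T)\big)^{1/(2T)}\le\rho .$$

**Corollary 1.** *Under Assumption 1 and an expected budget, some finite average rate achieves the uncompressed factor $\rho=a$ if and only if $m=1$. Under a hard budget, no finite rate achieves it.*

The proof is in Appendix F.

## VI. Discussions

### A. A Converse for Every Spectrum

The preceding results concern convergence factors close to $a$. For any $\rho\in(a,1]$, define the cost of eigendirection $i$ and the total cost by
$$P_i=\frac{(\eta\lambda_i)^2}{\rho^2-(1-\eta\lambda_i)^2},\qquad R(\rho)=\sum_{i=1}^dP_i.$$

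**Theorem 4 (Limits of Adaptivity).** *Under Assumption 1:*

*(i) The constant allocation $c_t=R(\rho)$ achieves $\rho$.*

*(ii) Prescribed schedules that achieve $\rho$ need $\bar c\ge R(\rho)$.*

*(iii) Arbitrary policies that achieve $\rho$, even under an expected budget, need*
$$\bar c\ge R(\rho)-120\max_iP_i.\tag{13}$$

The proof is in Appendix G. The order of the correction in (13) is sharp. If $m=1$ and $\rho\downarrow a$, then $R(\rho)=P_1+O(1)$ diverges, whereas rule (7) uses a bounded rate.

In contrast, if $\rho\ge1-\eta\mu/2$, then $\eta\lambda_i/2\le P_i\le4\eta\lambda_i$. Adaptivity then saves only an $O(L/\operatorname{Tr}H)$ fraction of the communication.

### B. Non-Quadratic Objectives

Rule (7) does not use the eigenvectors of $H$, and its rate guarantee extends beyond quadratics.

**Theorem 5 (Strongly Convex Objectives).** *Let $F$ be strongly convex and $L$-smooth with Lipschitz Hessian, and let $\eta<1/L$. Suppose that the smallest eigenvalue $\mu$ of $\nabla^2F(x^*)$ is simple. Under Assumption 1, rule (7) with $\alpha=(1-\eta\mu)^2$, large $c_0$ and fixed $r\ge1$ satisfies*
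$$\sup_t\mathbb Ec_t<\infty,\qquad \mathbb EF(x_t)-F(x^*)\le K(1+t)\alpha^t .$$

The proof is in Appendix H.

### C. Scope of the Results

As in the analysis of [1], the error variance is proportional to $1/c_t$. This is exact for independent packets, but a single high-precision encoder can do better. We do not treat additive sampling noise.

The constants in Theorems 1–3 depend on the instance, including its spectral gap, and rule (7) requires $\mu$. The exponential gain is a long-horizon effect, because $z\ge1$ requires $T\ge\bar c/\beta$.

## VII. Conclusion

On quadratic objectives, the value of adaptive compression is governed by the type of budget and by the multiplicity of the smallest eigenvalue. With an expected budget and a simple eigenvalue, AC-SGD with a floor is asymptotically optimal and exponentially better than uniform allocation. With a hard budget, this leading-order advantage disappears. When many eigendirections share the communication cost, no policy needs appreciably less communication than uniform allocation.

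## Appendix

In the lower bounds we may assume $J<\infty$. Since $I-\eta H$ is invertible, all iterates up to time $T$ are then square integrable. Unbiasedness gives $\mathbb Ey_t=(u_0,Q^tw_0)$. Writing $\operatorname{Var}$ for total variance, we obtain
$$\frac{\operatorname{Var}u_T}{1+Kq^{2T}}\le J-1\le\operatorname{Var}u_T+K\operatorname{Var}w_T,\qquad \operatorname{Var}u_T=\mathbb E\|u_T\|^2-1.\tag{14}$$

For a scalar standard Gaussian $\xi$, the density of $1+s\xi$ on $[-\frac12,\frac12]$ is bounded uniformly in $s$. Hence
$$\sup_{s\ge0}\ \mathbb E\max\{0,-\log|1+s\xi|\}<\infty.\tag{15}$$
This ensures that the logarithms of the iterates used below have integrable negative parts.

### A. Proof of Lemma 1

We first record a geometric observation, valid for every $m$. The case $y=0$ is trivial, so scale to $M(y)=1$, and write $y'=(u,Qw)+\zeta=(u',w')$. Call $y$ *aligned* if $\sqrt q\,D\|w\|\le\|u\|$.

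- If $y$ is not aligned, then $M(u,Qw)\le\sqrt q$, so $M(y')\le\sqrt q+K\|\zeta\|$.
- If $y$ is aligned, then $\sqrt q\le\|u\|\le1$ and $D\|Qw\|\le\sqrt q\|u\|$. Thus $M(y')=\|u'\|$ for all $\zeta$ in a fixed small ball. By (5), $N(y)^2/\|u\|^2=\beta+O(1/D)$.

Now let $m=1$. In the first case, $\mathbb EM(y')\le\sqrt q+K/\sqrt c$. For large $c$, both claims follow, the second by Jensen's inequality.

In the aligned case, assume $u>0$ by symmetry. For every $\zeta$,
$$M(y')\le u+\zeta_1+K\|\zeta\|^4,\qquad 
\sqrt{M(y')}\le\sqrt u+\frac{\zeta_1}{2\sqrt u}-\frac{\zeta_1^2}{8u^{3/2}}+K\|\zeta\|^3 .$$
Inside the small ball, these follow from $M(y')=u+\zeta_1$ and Taylor's formula. Outside it, the remainder terms dominate for large $K$.

Take expectations, using $\mathbb E\zeta_1=0$, $\mathbb E\|\zeta\|^3\le Kc^{-3/2}$ and $\mathbb E\|\zeta\|^4\le Kc^{-2}$. For large $D$ we also have $\mathbb E\zeta_1^2\ge\beta q/(2c)$. Since $u\le1$, this proves (6). ∎

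### B. Proof of Theorem 1

*Lower bound.* Martingale increments are orthogonal, so $\operatorname{Var}u_T=\sum_{t<T}\mathbb E[N(y_t)^2/c_t]$. The Cauchy–Schwarz inequality, convexity of $N$, and (5) give
$$C\operatorname{Var}u_T\ge\Big(\sum_{t<T}\mathbb EN(y_t)\Big)^2\ge\Big(\sum_{t<T}N(\mathbb Ey_t)\Big)^2\ge\beta T^2(1-K/T).$$
By (14), $J\ge1+z(1-K/T)$.

*A supermartingale.* Rule (7) reads $c_t=c_0+\lceil r\|Hy_t\|\rceil$, so $rM_t\le Kc_t$. All constants below are independent of $r$. Define
$$V(y)=M(y)+\sqrt{M(y)/r}.$$
By Lemma 1,
$$\mathbb E_tV(y_{t+1})-V(y_t)\le\sqrt{M_t/r}\,\Big(\frac{K\sqrt{rM_t}}{c_t^2}-\frac1{Kc_t}\Big)\le0\tag{16}$$
once $c_0$ is large, because the positive term in parentheses is $O(c_t^{-3/2})$.

The rule also gives $\mathbb E\|\zeta_t\|^2\le K\mathbb E\|y_t\|/r$. Choose a constant $t_0$ with $q^{t_0}D\|w_0\|\le1$. Induction over the first $t_0$ steps yields $\operatorname{Var}y_t\le K/r$ for $t\le t_0$. Since $M(\mathbb Ey_{t_0})=1$, we get $\mathbb EV(y_{t_0})\le1+Kr^{-1/2}$. Together with (16), this shows that for all $t$,
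$$\mathbb E|u_t|\le1+Kr^{-1/2},\qquad \mathbb E\|y_t\|\le K,\qquad \mathbb E\|\zeta_t\|^2\le K/r .$$
Because $Q$ is a contraction, it follows that
$$\operatorname{Var}w_t\le K/r,\qquad \mathbb E\|w_t\|\le K(q^t+r^{-1/2}).$$

*Cost and error.* Put $\delta=r^{-1/2}+1/T$. From $\|Hy\|\le\mu|u|+L\|w\|$ we obtain
$$\mathbb E\sum_{t<T}c_t\le\mu rT(1+K\delta).\tag{17}$$
By (5) and $\|Hy\|\ge\mu\|y\|$, we have $N(y_t)^2/c_t\le(\beta|u_t|+K\|w_t\|)/(\mu r)$. Hence (14) gives
$$J-1\le\frac{\beta T}{\mu r}(1+K\delta).\tag{18}$$

When $C/T$ exceeds a sufficiently large constant, some $r\ge1$ makes the right side of (17) equal to $C$, and this $r$ is of order $C/T$. Substituting it in (18) proves (8). The bound on $\mathbb E\|y_t\|$ and (18) also prove (9). ∎

### C. Proof of Theorem 2

Let $c=\lfloor C/T\rfloor$, $U_t=\mathbb E\|u_t\|^2$ and $Z_t=\mathbb E\|w_t\|^2$. The sequence $U_t\ge1$ is nondecreasing. For large $c$,
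$$Z_{t+1}\le q^2Z_t+K(U_t+Z_t)/c\le qZ_t+KU_t/c,$$
so $Z_t\le K(q^t+1/c)U_t$. Since $U_{t+1}=U_t+m\mathbb EN(y_t)^2/c$, inequality (5) yields
$$\frac{U_{t+1}}{U_t}=1+\frac{m\beta}{c}\Big(1+O(q^{t/2}+c^{-1/2})\Big).$$
Summing logarithms and using (14) proves (10).

Now consider any hard-budget policy under Assumption 1. We have
$$\mathbb E_t\|u_{t+1}\|^2\ge(1+m\beta/c_t)\|u_t\|^2.$$
Thus $\|u_t\|^2/\prod_{j<t}(1+m\beta/c_j)$ is a submartingale. The function $c\mapsto\log(1+m\beta/c)$ is convex and decreasing, so the product at time $T$ is almost surely at least $(1+m\beta T/C)^T$. Therefore
$$\mathbb E\|u_T\|^2\ge(1+m\beta T/C)^T,\tag{19}$$
which matches (10). ∎

### D. Proof of Lemma 2

For $\delta>0$ and $s\in[0,1]$, put $Y_s=y+\sqrt s\,G\xi$ and $A_s=\delta+\|Y_s\|^2+\kappa(1-s)$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\log A_s=\mathbb E\Big[\frac{\|G\|_F^2-\kappa}{A_s}-\frac{2\|G^{\mathrm T}Y_s\|^2}{A_s^2}\Big]\ge0,$$
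because $\|G^{\mathrm T}Y_s\|^2\le\|G\|_{\rm op}^2A_s$. Compare $s=0$ with $s=1$, and let $\delta\downarrow0$. ∎

### E. Proof of Theorem 3

Fix a small $\varepsilon>0$, on which constants may depend. It tends to zero at the end. Define
$$\phi(\ell)=\begin{cases}3/\ell^2,&\ell\le-1,\\ 3e^{2\ell+2},&\ell\ge-1.\end{cases}$$
This function is convex and continuously differentiable. It satisfies
$$0<\phi'\le2\phi,\qquad \phi''\le2\phi^2\ \text{a.e.},\qquad \phi(\ell)\ge3e^{2\ell+2},\tag{20}$$
and $\phi''=2\phi^2$ for $\ell<-1$.

We use a standard mean-value fact in $\mathbb R^m$. If $b_1\le\Delta f\le b_2$ on a ball of radius $\varrho$, then the mean of $f$ over its boundary exceeds the central value by an amount between $b_1\varrho^2/(2m)$ and $b_2\varrho^2/(2m)$.

*1) Lower bound for $m\ge3$.* Lemma 2 and $N(y)^2\ge\beta\|u\|^2$ give
$$\mathbb E_t\log\|u_{t+1}\|^2\ge\log\|u_t\|^2+\log\big(1+(m-2)\beta/c_t\big).$$
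Summing and applying Jensen's inequality on both sides,
$$\log\mathbb E\|u_T\|^2\ge T\log\big(1+(m-2)\beta T/C\big)=(1+o(1))(m-2)z.$$

*2) Lower bound for $m=2$.* Put $B^2=3(1-2\varepsilon)z$ and $f(u)=\phi(\log\|u\|-B)$, with $f(0)=0$. The function $f$ is subharmonic, and $\Delta f=2f^2/\|u\|^2$ for $0<\|u\|<e^{B-1}$. Let $\sigma$ be the first time that $\|u_t\|\ge e^{B-2}$, capped at $T$.

Let $t<\sigma$ and let $\delta$ be small. The circular means of $f$ about $u_t$ are nondecreasing in the radius. By the mean-value fact, the mean at radius $\varrho$ is therefore at least
$$f(u_t)+\tfrac12(1-O(\delta))\,f(u_t)^2\min\{\varrho^2/\|u_t\|^2,\ \delta^2\}.$$
For any constant $c_1\ge0$, the slow part of $\zeta_t$ has squared length at least $\beta\|u_t\|^2\chi/(c_t+c_1)$, where $\chi$ is chi-squared with two degrees of freedom. Choosing $\delta$ small and then $c_1$ large gives
$$\mathbb E_tf(u_{t+1})\ge f(u_t)+\frac{\beta_-f(u_t)^2}{c_t+c_1},\qquad \beta_-=(1-\varepsilon)\beta .$$

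With $\tau=T-t$, the arithmetic–geometric mean inequality implies
$$c_t+c_1+\beta_-(\tau-1)^2\,\mathbb E_tf(u_{t+1})\ge\beta_-(\tau^2-1)f(u_t).$$
Sum over $t<\sigma$, where $f(u_t)\le1$, and take expectations:
$$C+KT+\beta_-\mathbb E\big[(T-\sigma)^2f(u_\sigma)\big]\ge3\beta_-T^2/B^2.$$

On $\{\sigma<T\}$ we have $f(u_\sigma)\le Ke^{-2B}\|u_\sigma\|^2$. Optional stopping gives $\mathbb E\|u_\sigma\|^2\le\mathbb E\|u_T\|^2$. Dividing by $\beta T^2$, we get
$$\frac{1+o(1)}z+Ke^{-2B}\mathbb E\|u_T\|^2\ge\frac{1+\varepsilon}z.$$
Hence $\mathbb E\|u_T\|^2\ge e^{2B}/(Kz)$, which is the required lower bound.

*3) A one-step upper bound for $m\ge2$.* Put $\beta_+=(1+\varepsilon)\beta$. We claim that, for suitable $D$, all $c\ge1$, all $b\in\mathbb R$, and all $\gamma\ge(m-2)\beta_+/(2c)$,
$$\mathbb E\,\phi(\log M(y')-b-\gamma)\le\big(1+Ke^{-c/K}\big)\Phi+\frac{\beta_+\Phi^2}c,\qquad \Phi=\phi(\log M(y)-b).\tag{21}$$

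Scale to $M(y)=1$, and let $\mathcal E=\{\|\zeta\|\le\delta\}$ for a small $\delta$. By (20), the integrand is always at most $\Phi(1+K\|\zeta\|)^2$. The complement of $\mathcal E$ thus contributes at most $Ke^{-c/K}\Phi$. If $y$ is not aligned, then $M(y')\le1$ on $\mathcal E$, and (21) follows.

If $y$ is aligned, then on $\mathcal E$ we have
$$\log M(y')\le X:=\log(\|u'\|/\|u\|)=O(\delta).$$
Given $\mathcal E$, the slow noise is rotation invariant with covariance at most $N(y)^2I/c$. Since $\Delta\log\|u\|=(m-2)/\|u\|^2$, the mean-value fact and a first-order expansion give
$$\bar X:=\mathbb E[X\mid\mathcal E]\le(1+O(\delta))\frac{(m-2)N(y)^2}{2c\|u\|^2},\qquad 
\mathbb E[X^2\mid\mathcal E]\le(1+O(\delta))\frac{N(y)^2}{c\|u\|^2}.$$
Choose $D$ large and then $\delta$ small. Then $\bar X\le\gamma$, so on $\mathcal E$ the integrand is at most $\phi(-b+X-\bar X)$. On the relevant interval, (20) gives $\phi''\le2(1+O(\delta))\Phi^2$. Taylor's formula about $-b$ now proves (21).

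*4) The policy.* Fix $p\in(0,1)$ and set
$$\underline c=\frac{pC}T,\qquad \gamma=\frac{(m-2)\beta_+}{2\underline c},\qquad B^2=\frac{3(1+\varepsilon)^3z}{1-p},\qquad \tau_t=(1+\varepsilon)T-t .$$
Use the allocation
$$c_t=\underline c+\beta_+\tau_t\Phi_t,\qquad \Phi_t=\phi\big(\log(M_t/M_0)-B-\gamma t\big).$$

Since $\underline c/\log T\to\infty$, inequality (21) gives $\mathbb E\Phi_{t+1}\le(1+1/\tau_t+T^{-2})\mathbb E\Phi_t$ for large $T$. Also $\tau_{t+1}(1+1/\tau_t)\le\tau_t$ and $\Phi_0=3/B^2$. Consequently
$$\tau_t\mathbb E\Phi_t\le3(1+\varepsilon)^2T/B^2\qquad(t\le T).$$
The expected cost is therefore at most $pC+(1-p)C=C$.

The same bound gives $\mathbb E\Phi_T\le K$. By (20), $\mathbb EM_T^2\le Ke^{2B+2\gamma T}$, so
$$\log J\le\frac{(1+\varepsilon)(m-2)z}p+2\sqrt{\frac{3(1+\varepsilon)^3z}{1-p}}+K.$$
Take $p=\varepsilon$ if $m=2$, and $p=1-\varepsilon$ if $m\ge3$. ∎

### F. Proof of Corollary 1

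The case $m=1$ follows from (9), and the hard-budget claim follows from (19).

For $m\ge2$, let $\tilde u_t$ consist of two slow coordinates with $\tilde u_0\ne0$. The mean of $\log\|\cdot\|$ over a circle of radius $\varrho$ about $\tilde u$ is $\log\max\{\|\tilde u\|,\varrho\}$. Thus the conditional mean increment of $\log\|\tilde u_t\|^2$ is at least
$$h(c_t),\qquad h(c)=\mathbb E\max\{0,\log(\beta\chi/c)\},$$
with $\chi$ as in Appendix E. The function $h$ is positive and decreasing. By Markov's inequality, the expected number of rounds with $c_t\le2\bar c$ is at least $T/2$. Hence $\log\mathbb E\|\tilde u_T\|^2\ge Th(2\bar c)/2-K$, and $a$ is not achieved. ∎

### G. Proof of Theorem 4

*Part (i).* With $c_t=R(\rho)$, the definition of $P_i$ gives
$$\mathbb E_t\sum_iP_ix_{t+1,i}^2=\sum_i\big[P_i(1-\eta\lambda_i)^2+(\eta\lambda_i)^2\big]x_{t,i}^2=\rho^2\sum_iP_ix_{t,i}^2 .$$

*Part (iii).* Define
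$$X_t=\eta\rho^{-t-1}g_t,\qquad s_t=\|X_t\|^2/c_t,\qquad b_i=1-(1-\eta\lambda_i)^2/\rho^2\in(0,1).$$
On unrolling (1), the noise from time $t-1-j$ enters $X_{t,i}$ as $-\sqrt{p_{ij}s_{t-1-j}}\,\xi_{t-1-j,i}$, where
$$p_{ij}=P_ib_i(1-b_i)^j,\qquad \sum_{j\ge0}p_{ij}=P_i .$$

*1) Grouping the eigendirections.* Partition the indices into groups $I=\{i:b/2<b_i\le b\}$, for $b=1,\frac12,\frac14,\dots$. For each nonempty group put
$$P_I=\max_{i\in I}P_i,\qquad \kappa_{Ij}=\sum_{i\in I}p_{ij}-2\max_{i\in I}p_{ij}.$$
Let $n_I$ be the first $j$ with $\kappa_{Ij}\le0$, possibly infinite, and put $\theta=(1-b/2)^{n_I}$. Since $p_{ij}\le P_Ib(1-b/2)^j$,
$$\sum_{i\in I}P_i-\sum_{j<n_I}\kappa_{Ij}
=2\sum_{j<n_I}\max_{i\in I}p_{ij}+\sum_{i\in I}\frac{p_{i,n_I}}{b_i}
\le4P_I(1-\theta)+4P_I\theta=4P_I .$$

Put $\omega=1/\rho-1\ge0$. Then $P_i=(\omega+1-\sqrt{1-b_i})^2/b_i$, so
$$\max\{\omega^2/b_i,\ b_i/4\}\le P_i\le2\omega^2/b_i+2b_i.$$
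If one index is chosen from each group, the chosen $b_i$ sum to at most $3\max_ib_i$, and their reciprocals sum to at most $3/\min_ib_i$. Hence $\sum_IP_I\le30\max_iP_i$.

Suppose that (13) fails. After replacing each infinite $n_I$ by a large finite value, we have
$$\tilde R:=\sum_I\sum_{j<n_I}\kappa_{Ij}>\bar c .$$
Let $n=\max_In_I$, and define the probability vector $\pi_j=\tilde R^{-1}\sum_{I:\,j<n_I}\kappa_{Ij}$. Note that $\pi_0>0$.

*2) A renewal inequality.* Fix $t\ge n$ and a group $I$ with $n_I\ge1$. Let $Y_j$ be the $I$-block of the unrolled expression for $X_t$, with the noise terms of lags $0,\dots,j-1$ removed. Let $R_j=\sum_{j\le k<n_I}\kappa_{Ik}$.

Both $Y_{j+1}$ and $s_{t-1-j}$ are determined before $\xi_{t-1-j}$ is drawn. For $j<n_I$, Lemma 2 and concavity of the logarithm therefore give
$$R_j\,\mathbb E\log\frac{\|Y_j\|^2}{R_j}
\ge R_j\,\mathbb E\log\frac{\|Y_{j+1}\|^2+\kappa_{Ij}s_{t-1-j}}{R_j}
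\ge R_{j+1}\mathbb E\log\frac{\|Y_{j+1}\|^2}{R_{j+1}}+\kappa_{Ij}\mathbb E\log s_{t-1-j},$$
where a term with $R_{j+1}=0$ is omitted.

Iterate over $j$, and combine the groups by concavity once more. With $\ell_t=\mathbb E\log\|X_t\|^2$ and $\mathbb E\log c_t\le\log\mathbb Ec_t$, we obtain
$$\ell_t\ge\sum_{j<n}\pi_j\Big(\ell_{t-1-j}+\log\frac{\tilde R}{\mathbb Ec_{t-1-j}}\Big)\qquad(n\le t\le T).\tag{22}$$
For $t<n$, applying (15) to a coordinate with $X_{0,i}\ne0$ shows that $\ell_t\ge-K$, uniformly over policies.

*3) Solving the inequality.* Start a walk at $T$, move down by $j+1$ with probability $\pi_j$, and stop on entering $[0,n)$. Let $\nu_t$ be the probability of visiting $t$. Iterating (22) gives
$$\ell_T\ge-K+\sum_{t<T}\nu_t\log\frac{\tilde R}{\mathbb Ec_t}.$$

The step law is aperiodic. Put $\nu=1/\sum_j(j+1)\pi_j$. By the renewal theorem, for each $\varepsilon>0$ all but a bounded number of the $\nu_t$ lie in $[(1-\varepsilon)\nu,(1+\varepsilon)\nu]$.

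The exceptional terms contribute at least $-K\log T$, because $\mathbb Ec_t\le\bar cT$. For the other terms use $\log(1/x)\ge1-x$. For large $T$ this yields
$$\ell_T\ge\nu T\big[1-\varepsilon-(1+\varepsilon)\bar c/\tilde R\big]-K\log T .$$
The bracket is positive for small $\varepsilon$. Jensen's inequality then gives $\mathbb EF(x_T)\ge\rho^{2T}e^{\delta T}/K$, for some $\delta>0$ independent of the policy. Thus $\rho$ is not achieved.

*Part (ii).* For deterministic $c_t$ and any fixed $n\le t$,
$$\mathbb E\|X_t\|^2\ge\sum_{j<n}\Big(\sum_ip_{ij}\Big)\frac{\mathbb E\|X_{t-1-j}\|^2}{c_{t-1-j}}.$$
Concavity gives (22) with $\ell_t=\log\mathbb E\|X_t\|^2$, $\tilde R=\sum_{j<n}\sum_ip_{ij}$ and $\pi_j=\sum_ip_{ij}/\tilde R$. As $n\to\infty$ we have $\tilde R\to R(\rho)$, so Step 3 applies whenever $\bar c<R(\rho)$. ∎

### H. Proof of Theorem 5

Take $x^*=0$ and $H=\nabla^2F(0)$. There is $a_0\in[a,1)$ such that
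$$\|x-\eta\nabla F(x)\|\le a_0\|x\|,\qquad \|\nabla F(x)-Hx\|\le K\|x\|^2.\tag{23}$$
Rule (7) gives $\|\epsilon_t\|\le K\sqrt{a^t\|x_t\|}\,\|\xi_t\|$. For all $p\ge1$ and $\delta>0$, it follows that
$$\|\eta\epsilon_t\|_{L^p}\le\delta\|x_t\|_{L^p}+K_{p,\delta}\,a^t .$$

Let $b$ be the infimum of the numbers $b'>0$ such that $\|x_t\|_{L^p}=O(b'^t)$ for every $p$. The first inequality in (23) gives $b\le a_0<1$. The second gives
$$\|x_{t+1}\|_{L^p}\le(a+\delta)\|x_t\|_{L^p}+K\|x_t\|_{L^{2p}}^2+K_{p,\delta}a^t.$$
Hence $b\le\max\{a,b^2\}$, which forces $b\le a$.

Consequently (4) holds with an additional term $e_t$ satisfying
$$\|e_t\|_{L^2}\le Ka^{-t}\|x_t\|_{L^4}^2\le Ka^{t/2}.$$
Since $\|\nabla F(x)\|$ is comparable to $\|x\|$, the noise satisfies the moment bounds used in Appendix A, and $rM_t\le Kc_t$. Thus (16) applies to $y_{t+1}-e_t$. The function $V$ is subadditive, so
$$\mathbb EV(y_{t+1})\le\mathbb EV(y_t)+\mathbb EV(e_t),$$
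and the last terms are summable.

It follows that $\sup_t\mathbb E\|y_t\|<\infty$, which bounds $\mathbb Ec_t$ and $\mathbb E\|\zeta_t\|^2$ uniformly in $t$. Unrolling the recursion, with orthogonal noise terms and summable $\|e_t\|_{L^2}$, gives $\mathbb E\|y_t\|^2\le K(1+t)$. Smoothness completes the proof. ∎
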